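# Limits of Sparsity in Logistic Regression with Weakly Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ samples, $\ell_1$ regularized logistic regression always has a solution with at most $N$ nonzero coefficients. We determine how much of this guarantee survives for the weakly convex sparsity inducing functions that Shen and Gu use in place of the $\ell_1$ norm. We first characterize all continuous, even, monotone separable regularizers that have the guarantee: they are superharmonic away from the origin for a fractional Laplacian of some order $\gamma\in(0,2]$. Concavity, the case $\gamma=2$, is not necessary in general, but it is necessary in the weakly convex class. Every nonconcave member has data with more features than samples on which no critical point has a zero entry. Next we prove that every member admits solutions within a factor $1+\epsilon$ of optimal with $O(N\log(1/\epsilon))$ nonzero entries. A specific piecewise quadratic function shows that this order is tight. For the same function, in any dimension, two samples can force every global minimizer arbitrarily close to the all-ones vector.

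## I. Introduction

Logistic regression classifies a feature vector $x\in\mathbb R^d$ by the sign of $\theta^{\rm T}x$. Given training pairs $(x^{(i)},y^{(i)})$, $i=1,\dots,N$, with $y^{(i)}\in\{0,1\}$, the fit of $\theta$ is measured by
$$
l(\theta)=\sum_{i=1}^N\ell\big((2y^{(i)}-1)\,\theta^{\rm T}x^{(i)}\big),\qquad \ell(z)=\log(1+e^{-z}).
$$
To select a few features out of many, one chooses $\beta>0$ and solves
$$
\text{minimize}\quad f(\theta)=l(\theta)+\beta J(\theta),\qquad J(\theta)=\sum_jF(\theta_j). \tag{1}
$$

For $F(t)=|t|$, sparsity is guaranteed without any assumption on the data: some solution has at most $N$ nonzero entries [2]. Shen and Gu [1] take $F$ to be an arbitrary weakly convex sparsity inducing function (Definition 1), on the grounds that such functions promote sparsity more strongly. For this whole class they give local optimality conditions and prove that proximal gradient descent approaches stationarity.

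None of their results bounds the number of selected features. A natural improvement would be to add the bound that the $\ell_1$ norm already has. We show that this is impossible, and we find the sharp bound that holds in its place.

### A. Contribution and outline

- In Section III we characterize the regularizers for which problem (1) has an $N$-sparse solution whenever it has a solution. In the class of [1] these are exactly the concave functions. For every other member, all critical points and all late proximal gradient iterates can be fully dense.
- In Section IV we prove that, throughout the class, $O(N\log(1/\epsilon))$ features suffice to come within a factor $1+\epsilon$ of the optimal value. The bound is independent of $d$, $F$, $\beta$ and the conditioning of the data.
- In Section V we use a specific function to show that this bound is tight, and that exact solutions obey no bound even for $N=2$. We also classify the piecewise quadratic members of the class by their worst-case support size.

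### B. Notations

The data matrix is $X=(x^{(1)},\dots,x^{(N)})\in\mathbb R^{d\times N}$. We write $\|\theta\|_0$ for the number of nonzero entries, $\mathbf 1$ for the all-ones vector, and $\sigma$ for the sigmoid function. An even function is called concave if it is concave on $[0,\infty)$.

Our constructions give every sample the label $1$. Replacing $(x,1)$ by $(-x,0)$ leaves $l$ unchanged, so both classes can always be made to appear.

## II. Related works

### A. Support bounds for $\ell_1$ and concave regularizers

The bound for the $\ell_1$ norm extends to concave functions, because a concave function on an interval has no interior minimum unless it is constant. This argument is classical for $\ell_p$ with $p<1$ [3], [4]. Woodworth and Chartrand [5] apply it to penalties derived from shrinkage operators, which include the minimax concave penalty (MCP) [6]. These are the closest results to Theorem 1. We know of no earlier converse.

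Gribonval and Nielsen [7] replace concavity by the weaker requirement that $F(t)/t$ be nonincreasing. The same requirement appears in [8] and [9]. Their recovery guarantees assume a null space or restricted convexity condition on the data. We make no such assumption.

### B. Carathéodory bounds and positivity theorems

Support bounds for integer programs follow from pigeonhole arguments [10], [11], and they depend on the size of the matrix entries. Lemma 3 is a continuous relative without this dependence. Its proof combines the partial coloring method of Beck and Spencer [12], [13] with volumetric spanners [14], [15].

Lemma 1 follows the idea of Pólya's positivity theorem [16] and its convolution analogue [17]: positivity of a transform becomes pointwise positivity after enough averaging. Lemma 4 separates points of the moment curve by polynomials, as in the theory of cyclic polytopes [18].

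### C. Weakly convex sparsity inducing function

**Definition 1** ([8], [1]). A function $F:\mathbb R\to\mathbb R_+$ is *weakly convex sparsity inducing* if

- $F$ is even, $F(0)=0$, and $F\not\equiv0$;
- $F(t)$ is nondecreasing and $F(t)/t$ is nonincreasing for $t>0$;
- $F(t)+\zeta t^2$ is convex on $[0,\infty)$ for some $\zeta>0$.

Such a function is Lipschitz and subadditive, and $\mu=F'_+(0)$ is positive and finite [8]. Write $\partial F(t)=[F'_-(t),F'_+(t)]$, so that $\partial F(0)=[-\mu,\mu]$. The definition gives
$$
F(\lambda t)\le\max(1,\lambda)F(t)\qquad(\lambda\ge0), \tag{2}
$$
$$
\max(0,\mu-2\zeta t)\le g\le\mu\qquad(t>0,\ g\in\partial F(t)). \tag{3}
$$

The map $\partial J(\theta)=\prod_j\partial F(\theta_j)$ is bounded and has a closed graph. A point is *critical* if $\nabla l(\theta)+\beta g=0$ for some $g\in\partial J(\theta)$. Every local minimizer is critical.

By the *proximal gradient method* we mean the iteration
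$$
\theta^{(k+1)}=\mathrm{prox}_{\alpha\beta J}\big(\theta^{(k)}-\alpha\nabla l(\theta^{(k)})\big),\qquad 1/\alpha>\max\big(2\beta\zeta,\ \|X\|^2/8+\beta\zeta\big).
$$
By [1, Theorem 5], from any initial point there are $g^{(k)}\in\partial J(\theta^{(k)})$ with
$$
\nabla l(\theta^{(k)})+\beta g^{(k)}\to0. \tag{4}
$$

## III. Sparsity of exact solutions

### A. General penalties

We begin with a class much wider than Definition 1. A *penalty* is any continuous even function $F$ with $F(0)=0$ that is nondecreasing on $[0,\infty)$. Put
$$
\Delta_t(u)=F(t+u)+F(t-u)-2F(t),\qquad I_\gamma(\psi)=\int_0^\infty\psi(u)\,u^{-1-\gamma}\,du .
$$
Call $t>0$ *regular* if $\Delta_t(u)\ge-Cu^2$ for some $C$ and all $u>0$. Since also $\Delta_t\ge-2F(t)$, the integral $I_\gamma(\Delta_t)\in(-\infty,\infty]$ is well defined for regular $t$ and $0<\gamma<2$.

**Definition 2.** For $0<\gamma<2$, a penalty is *$\gamma$-superharmonic* if $I_\gamma(\Delta_t)\le0$ at every regular $t>0$. It is *$2$-superharmonic* if it is concave.

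Up to a negative constant, $I_\gamma(\Delta_t)$ is the fractional Laplacian of order $\gamma$ of $F$ at $t$. Testing only at regular points follows the idea of viscosity supersolutions [19].

**Theorem 1.** *For a penalty $F$ the following are equivalent.*

(a) *For all data and all $\beta>0$, if problem (1) has a global minimizer, then it has one with $\|\theta\|_0\le N$.*

(b) *The same holds with $\operatorname{rank}X$ in place of $N$.*

(c) *$F$ is $\gamma$-superharmonic for some $\gamma\in(0,2]$.*

*Remark 1.* Condition (c) is strictly weaker than concavity. For large $\omega$, the function
$$
F(t)=|t|^{1/2}\big(1+\omega^{-2}\sin(\omega\log|t|)\big)
$$
is a penalty. Its second derivative $-t^{-3/2}\big[\tfrac14+(1+\tfrac1{4\omega^2})\sin(\omega\log t)\big]$ changes sign.

The term $|t|^{1/2}$ contributes $C_\gamma t^{1/2-\gamma}$ to $I_\gamma(\Delta_t)$, where $C_\gamma\to-\infty$ as $\gamma\to2$. Fix $\gamma\in(1,2)$ with $C_\gamma<0$. The oscillating term contributes $O\big(t^{1/2}\min\{u^2,\omega^{-2}(1+\sqrt u)\}\big)$ to $\Delta_t(tu)$, and hence $O(\omega^{\gamma-2})\,t^{1/2-\gamma}$ to the integral. So (c) holds for large $\omega$.

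The proof needs two lemmas. The first finds a line on which $J$ is minimized at a dense point.

**Lemma 1.** *If a penalty $F$ violates (c), then there are $c>0$ and linearly independent vectors $b,h\in\mathbb R^m$ without zero entries such that*
$$
J(b+sh)\ge J(b)+c\min(s^2,1)\qquad\text{for all }s\in\mathbb R. \tag{5}
$$

*Proof.* Let $\mathcal C$ be the cone of finite sums $\sum_iw_i\Delta_{t_i}(h_iu)$ with $w_i\ge0$, $h_i>0$ and $t_i$ regular. We will construct a member of $\mathcal C$ that is positive on $(0,\infty)$.

*Step 1: a point of strict convexity.* Since $F$ is not concave, it falls strictly below its chord $A$ somewhere on an interval $[a_1,a_2]\subset[0,\infty)$. For small $c_0>0$, the function
$$
F(t)-A(t)+\tfrac{c_0}2(t-a_1)(a_2-t)
$$
attains its minimum over this interval at an interior point $t_0$. Thus there is $\delta\in(0,t_0)$ with $\Delta_{t_0}(u)\ge c_0u^2$ for $u\le\delta$. In particular, $t_0$ is regular.

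Monotonicity gives $\Delta_t(u)\ge F(t+u)-F(t)\ge0$ whenever $u\ge2t$. It also gives $F(t_0+\delta)-F(t_0)\ge\Delta_{t_0}(\delta)$. Hence
$$
\Delta_{t_0}(u)\ge c_0\min(u^2,\delta^2)\qquad\text{for }u\notin(\delta,2t_0). \tag{6}
$$

*Step 2: one function for each exponent.* For every real $\gamma$ there is $\psi\in\mathcal C$ that is nonnegative outside a compact subset of $(0,\infty)$ and satisfies $I_\gamma(\psi)>0$.

If $\gamma\notin(0,2)$, take $\psi=\Delta_{t_0}$, whose integral is $+\infty$ by (6). Otherwise the hypothesis gives a point $t$ with $\Delta_t(u)\ge-Cu^2$ and $I_\gamma(\Delta_t)>0$. Take
$$
\psi(u)=\Delta_t(u)+\frac{C}{c_0H^2}\,\Delta_{t_0}(Hu).
$$
This is nonnegative for small and for large $u$. Its integral equals $I_\gamma(\Delta_t)+(C/c_0)H^{\gamma-2}I_\gamma(\Delta_{t_0})$, which is positive for large $H$.

Multiply $\psi(e^v)$ by a continuous cutoff with values in $[0,1]$ that equals $1$ on a long enough interval. This gives a compactly supported continuous function $g(v)\le\psi(e^v)$ with $\int g(v)e^{-\gamma v}dv>0$. The last inequality persists for nearby $\gamma$.

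By compactness there are finitely many such pairs $(\psi_i,g_i)$, with every $g_i$ supported in one interval $[-R,R]$, and a number $\kappa>0$ such that
$$
\sum_iM_i^+(\xi)M_i(\xi)\ge2\kappa\quad\text{for }|\xi|\le5, \tag{7}
$$
where $M_i(\xi)=\int g_i(v)e^{\xi v}dv$ and $M_i^+=\max(M_i,0)$.

*Step 3: averaging over scales.* For a positive integer $n$ and integers $|k|\le5n^2$, put $w_{ik}=M_i^+(k/n^2)\,e^{-k^2/(2n^3)}$. Define
$$
\Phi(u)=\Delta_{t_0}(u)+\sum_{i,k}w_{ik}\psi_i(e^{-k/n}u),\qquad S(x)=\sum_{i,k}w_{ik}\,g_i(x-k/n).
$$
Then $\Phi\in\mathcal C$ and $\Phi(e^x)\ge\Delta_{t_0}(e^x)+S(x)$. We show that the right side is positive everywhere when $n$ is large.

Suppose first that $|x|\le5n-R$. Every integer $k$ with $|x-k/n|\le R$ then occurs in the sum. With $\xi=x/n$ and $v_k=x-k/n$,
$$
\frac{e^{x^2/(2n)}}{n}S(x)=\sum_i\frac1n\sum_kM_i^+\!\Big(\xi-\frac{v_k}n\Big)\,e^{\xi v_k-v_k^2/(2n)}\,g_i(v_k).
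$$
The inner sums are Riemann sums of mesh $1/n$. By uniform continuity, the right side differs from the left side of (7) by $o(1)$, uniformly in $x$. Therefore $S(x)\ge\kappa ne^{-x^2/(2n)}>0$. This bound tends to infinity uniformly on the bounded set where $\Delta_{t_0}(e^x)\le0$.

Suppose next that $5n-R<|x|\le5n+R$. Only $O(n)$ terms of $S(x)$ are nonzero, and each has $|k/n|\ge5n-2R$. So $|S(x)|=O(ne^{-25n/2})$, whereas $\Delta_{t_0}(e^x)\ge c_0e^{-10n-2R}$ by (6).

Finally, if $|x|>5n+R$, then $S(x)=0$ and (6) applies.

Fix a large $n$. The three cases and continuity give $\Phi(u)\ge c_1\min(u^2,1)$ for some $c_1>0$.

*Step 4: the line.* Write $\Phi(u)=\sum_iw_i\Delta_{t_i}(h_iu)$. Each $\Delta_{t_i}(h_iu)$ is at least $-C\min(u^2,1)$ for some $C$. We may therefore increase the weights slightly to rational values, at the cost of halving $c_1$. After clearing denominators and repeating terms, all weights equal $1$.

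Let $b$ consist of the pairs $(t_i,t_i)$ and let $h$ consist of the pairs $(h_i,-h_i)$. Then $J(b+sh)-J(b)=\sum_i\Delta_{t_i}(h_i|s|)$, which proves (5). ∎

The second lemma turns copies of a line into a data set.

**Lemma 2.** *Let $b,h\in\mathbb R^m$ be linearly independent, where $h$ has no zero entry. For $q\ge1$ put $d=qm$, $\bar\theta=(b,\dots,b)$ and $V=\{(s_1h,\dots,s_qh):s\in\mathbb R^q\}$. There is a data set with $N=d-q+1$ samples such that*

1. *$l$ is invariant under translation by $V$ and is minimized at $\bar\theta$;*
2. *if $l(\theta^{(k)})\to l(\bar\theta)$ or $\nabla l(\theta^{(k)})\to0$, then the distance from $\theta^{(k)}$ to $\bar\theta+V$ tends to $0$;*
3. *problem (1) has a global minimizer for every penalty and every $\beta>0$.*

*Proof.* Let $r=d-q$. Since $\bar\theta\notin V$, there is $B\in\mathbb R^{r\times d}$ with kernel $V$ and $B\bar\theta=\mathbf 1$. Choose $a>0$ with $a\sigma(ar)=\sigma(-1)$. The samples are the $r$ rows of $B$, together with $-a$ times their sum. Then $l(\theta)=L(B\theta)$, where
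$$
L(z)=\sum_i\ell(z_i)+\ell(-a\mathbf 1^{\rm T}z).
$$

The function $L$ is strictly convex and $\nabla L(\mathbf 1)=0$, which gives the first claim. Outside any ball around $\mathbf 1$, convexity bounds both $(L(z)-L(\mathbf 1))/\|z-\mathbf 1\|_2$ and $\|\nabla L(z)\|_2$ away from zero. As $B$ has full row rank, the second claim follows.

The same bound shows that along a minimizing sequence for $f$, each block has the form $b+sh+e$ with $e$ bounded. When $|s|$ exceeds a fixed constant, moving $s$ toward zero shrinks every entry of the block and leaves $l$ unchanged. Hence there is a bounded minimizing sequence, and the minimum is attained. ∎

*Proof of Theorem 1.* Clearly (b) implies (a).

Assume (c), and let $\theta$ be a global minimizer with the fewest nonzero entries. If $\|\theta\|_0>\operatorname{rank}X$, there is $h\ne0$, supported in the support of $\theta$, with $X^{\rm T}h=0$. The function $\phi(s)=J(\theta+sh)$ has a global minimum at $0$. It suffices to show that $\phi$ is constant on the largest interval around $0$ on which no entry changes sign. A finite endpoint of that interval then gives a sparser minimizer, which is a contradiction.

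If $\gamma=2$, then $\phi$ is concave on this interval and has an interior minimum, so it is constant there. Let $\gamma<2$. Comparing $\theta$ with the points obtained by adding $\pm u$ to its $j$th entry gives
$$
0\le\tfrac14\|X\|^2u^2+\beta\Delta_{|\theta_j|}(u).
$$
So every nonzero $|\theta_j|$ is regular, and
$$
\int_0^\infty\frac{\phi(s)+\phi(-s)-2\phi(0)}{s^{1+\gamma}}\,ds=\sum_{j:\,h_j\ne0}|h_j|^\gamma I_\gamma(\Delta_{|\theta_j|})\le0 .
$$
Since $\phi$ is continuous and $\phi\ge\phi(0)$, it is constant. This proves (b).

Now assume that (c) fails. Apply Lemma 2 with $q=2$ to the vectors of Lemma 1, so that $N=d-1$. Any global minimizer $\theta$ satisfies
$$
J(\theta)\le2J(b),\qquad l(\theta)\le l(\bar\theta)+2\beta J(b).
$$
Its two blocks therefore have the form $b+s_ih+e_i$, where $e_i\to0$ as $\beta\to0$. We claim that
$$
J(b+s_ih+e_i)\ge J(b)+c\min(s_i^2,1)-o(1).
$$
If $|s_i|$ exceeds a fixed constant, each entry of the block dominates the corresponding entry of $b+h$ in magnitude, and (5) with $s=1$ applies. For bounded $s_i$, the claim follows from (5) and continuity.

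Summing over the blocks gives $s_i\to0$, so $\theta\to\bar\theta$. For small $\beta$, every global minimizer thus has $d>N$ nonzero entries, and (a) fails. ∎

### B. Weakly convex penalties

Under Definition 1 the fractional orders add nothing to concavity, and the failure of sparsity extends to every critical point.

**Theorem 2.** *Let $F$ satisfy Definition 1 and not be concave. There is an integer $m$ such that, for every $q\ge1$, some data set with $d=qm$ and $N=d-q+1$ has the following properties for all small $\beta>0$.*

- *Problem (1) has a global minimizer, and no critical point has a zero entry.*
- *From any initial point, only finitely many proximal gradient iterates have a zero entry.*

*In particular, a function in Definition 1 satisfies (a) of Theorem 1 if and only if it is concave.*

*Remark 2.* The usual choices, including MCP, are concave and keep the guarantee. The theorem shows that they owe it to a property that Definition 1 omits. The statement about iterates uses only (4), so it also covers the backtracking rule of [1].

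*Proof.* Take $t_0$ and $\delta$ from Step 1 of Lemma 1, which used only that $F$ is not concave. The function $\Delta_{t_0}$ is Lipschitz, and $\Delta_{t_0}(\delta)>\Delta_{t_0}(0)$. So there is $\tau\in(0,\delta)$ such that $F$ is differentiable at $t_0\pm\tau$ and
$$
D=F'(t_0+\tau)-F'(t_0-\tau)>0 .
$$
Let $T=t_0/\tau>1$ and $\rho=\tau/n$, where the integer $n$ is so large that $4\zeta\rho<D$ and $4\zeta\rho T<\mu$. Let $b+sh$ consist of the pair $(t_0+\tau s,\ t_0-\tau s)$ and $n$ copies of the pair $(\rho+\rho s,\ \rho-\rho s)$. Thus $m=2n+2$.

This vector has a zero entry only for $s\in\{\pm1,\pm T\}$. For any $g\in\partial J(b+sh)$, (3) gives
$$
h^{\rm T}g\ge\tau D+n\rho\big((\mu-4\zeta\rho)-\mu\big)=\tau(D-4\zeta\rho)>0\qquad(s=1),
$$
$$
h^{\rm T}g\ge-\tau\mu+n\rho(2\mu-4\zeta\rho T)=\tau(\mu-4\zeta\rho T)>0\qquad(s=T).
$$
By symmetry, $h^{\rm T}g<0$ at $s=-1$ and $s=-T$.

Take the data of Lemma 2. We claim that there is $\beta_0>0$ such that $\theta$ has no zero entry whenever
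$$
\beta\le\beta_0,\qquad g\in\partial J(\theta),\qquad\|\nabla l(\theta)+\beta g\|_2\le\beta\beta_0 .
$$
Together with (4) and Lemma 2, this proves both properties.

If the claim fails, there are $\beta_k\to0$, points $\theta^{(k)}$ that vanish in one fixed coordinate, and $g^{(k)}\in\partial J(\theta^{(k)})$ with $\nabla l(\theta^{(k)})/\beta_k+g^{(k)}\to0$. Since $g^{(k)}$ is bounded, $\nabla l(\theta^{(k)})\to0$. By Lemma 2, the block containing the zero converges to $b+sh$ for some $s\in\{\pm1,\pm T\}$.

Because $\nabla l$ is orthogonal to $V$, the inner product of $h$ with that block of $g^{(k)}$ tends to zero. A subsequence then yields $g\in\partial J(b+sh)$ with $h^{\rm T}g=0$, a contradiction.

The last assertion follows from the case $q=2$ and Theorem 1. ∎

## IV. Sparsity of approximate solutions

Although exact sparsity can fail, a slightly weaker guarantee holds for the whole class.

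**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $F$ satisfy Definition 1 and let $0<\epsilon\le1/2$. For all data and every $\theta$ there is $\theta'$, supported in the support of $\theta$, such that*
$$
X^{\rm T}\theta'=X^{\rm T}\theta,\qquad J(\theta')\le(1+\epsilon)J(\theta),\qquad\|\theta'\|_0\le C\operatorname{rank}(X)\log(1/\epsilon).
$$
*In particular, $f(\theta')\le(1+\epsilon)f(\theta)$.*

*Remark 3.* The fitted probabilities of all training samples are preserved exactly. Weak convexity is not used, so the theorem holds for every sparseness measure of [7].

*Remark 4.* Carathéodory's theorem alone does not suffice. It may multiply a coefficient by a small positive factor, and $F$ need not decrease in proportion. By (2), we need factors that are either zero or not much less than one.

**Lemma 3.** *Let $v_1,\dots,v_n\in\mathbb R^m$ and $0<\epsilon\le1/2$. There are $\lambda_j\in\{0\}\cup[1-\epsilon,\infty)$, of which $O(m\log(1/\epsilon))$ are nonzero, such that $\sum_j\lambda_jv_j=\sum_jv_j$.*

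*Proof.* Put $k=3m$, $x=n/k$ and $\eta=2^{-x/20}$. We first describe one round of reduction, valid when $x$ is at least a large absolute constant $x_0$.

By [15, Theorem 3.6], there is a set $B$ of $k$ indices such that every $v_j$ equals $\sum_{i\in B}c_{ji}v_i$ for some $c_j\in\mathbb R^k$ with $\|c_j\|_2\le1$. For signs $s=(s_j)_{j\notin B}$, let $w(s)=\sum_{j\notin B}s_jc_j$. The mean of $\|w(s)\|_2^2$ is at most $n$. So at least $2^{n-k-1}$ sign vectors satisfy $\|w(s)\|_2\le\sqrt{2n}$.

For these sign vectors, the integer vector $\lfloor w(s)/\eta\rfloor$ has $\ell_1$ norm at most $k(\sqrt{2x}/\eta+1)$. At most $2^k\binom{\lfloor L\rfloor+k}{k}$ vectors of $\mathbb Z^k$ have $\ell_1$ norm at most $L$. The number of possible values is therefore at most
$$
\big(2e(\sqrt{2x}/\eta+2)\big)^k\le2^{n/10}.
$$
Hence some value is shared by at least $2^{0.85n}$ sign vectors. A Hamming ball of radius $n/4$ contains at most $2^{0.82n}$ sign vectors. So two of them, $s$ and $s'$, differ in more than $n/4$ places.

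Put $\chi=(s-s')/2$ and $z=(w(s)-w(s'))/2$. After exchanging $s$ and $s'$ if necessary, more than $n/8$ entries of $\chi$ equal $-1$. Moreover,
$$
\sum_{j\notin B}\chi_jv_j=\sum_{i\in B}z_iv_i,\qquad\|z\|_\infty\le\eta .
$$
Multiply $v_j$ by $1+\chi_j$ for $j\notin B$, and $v_i$ by $1-z_i$ for $i\in B$. The sum is unchanged, every nonzero factor is at least $1-\eta$, and at most $7n/8$ factors are nonzero.

Repeat this on the surviving rescaled vectors as long as
$$
x\ge x_1=\max\{x_0,\ 160,\ 20\log_2(2/\epsilon)\}.
$$
Each round lowers $x$ by at least $20$, so $\eta$ at least doubles from one round to the next. In every round $\eta\le\epsilon/2$. The values of $\eta$ thus sum to at most $\epsilon$, and each surviving product of factors is at least $1-\epsilon$. Fewer than $3mx_1$ vectors remain. ∎

*Proof of Theorem 3.* If $X=0$, take $\theta'=0$. Otherwise let $X_j$ be the $j$th row of $X$. The vectors $v_j=(\theta_jX_j,\ F(\theta_j))$ lie in a space of dimension $\operatorname{rank}X+1$. Apply Lemma 3 with $\epsilon/2$ and put $\theta'_j=\lambda_j\theta_j$. Then $X^{\rm T}\theta'=X^{\rm T}\theta$, and (2) gives
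$$
J(\theta')\le\frac{\sum_j\lambda_jF(\theta_j)}{1-\epsilon/2}=\frac{J(\theta)}{1-\epsilon/2}\le(1+\epsilon)J(\theta).\qquad∎
$$

## V. A specific weakly convex function and matching lower bounds

Consider
$$
F(t)=\max\{2|t|-t^2,\ |t|\}. \tag{8}
$$
This function satisfies Definition 1 with $\zeta=1$. It is the pointwise maximum of $|t|$ and a multiple of MCP, each of which has the $N$-sparse guarantee.

### A. Dense solutions

**Theorem 4.** *Let $F$ be given by (8). For every $d$ and every $\epsilon>0$ there are two samples in $\mathbb R^d$ and $\beta>0$ such that problem (1) has a global minimizer, and every global minimizer satisfies $\|\theta-\mathbf 1\|_1\le\epsilon$.*

*The same holds, with a positive multiple of $\mathbf 1$, for every nonconcave $F$ in Definition 1 such that $F(t)/t$ is constant for large $t$.*

**Theorem 5.** *Let $F$ be given by (8). There is an absolute constant $c>0$ with the following property. For every $N\ge3$ and $0<\epsilon\le10^{-5}$ there is an instance of problem (1) with $N$ samples in which*
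$$
f(\theta)\le(1+\epsilon)\min f\quad\Longrightarrow\quad\|\theta\|_0\ge cN\log(1/\epsilon).
$$

*Remark 5.* Two samples are the fewest possible in Theorem 4. With one sample, subadditivity allows all the weight to be moved to a feature of largest magnitude. The theorem also covers functions that are twice continuously differentiable away from zero, such as $|t|\big(1+\max(1-|t|,0)^3\big)$.

*Remark 6.* These are worst-case examples, with strongly correlated features and small $\beta$. They do not conflict with the recovery guarantees of [7]–[9].

For the proofs, rescale $\theta$ and $F$ so that $F(t)=t$ for $t\ge1$ and $F(t)>t$ for $0<t<1$. The function (8) already has this form. Put
$$
\Lambda=\{0\}\cup[1,\infty),\qquad E(\theta)=J(\theta)-\mathbf 1^{\rm T}\theta\ge0 .
$$
Then $E(\theta)=0$ exactly when all entries of $\theta$ lie in $\Lambda$.

Fix $n\ge1$, $K\ge2$ and $k\in\{2,3\}$. Let $\rho=1/(8n)$ if $k=2$, and $\rho=1/4$ if $k=3$. Let $u=(\rho,\rho^2,\dots,\rho^n)$, and write $u^i$ for its entrywise powers. Define
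$$
p_0=\mathbf 1-\frac{u^k}{4K},\qquad p_i=p_0+u^i\quad(1\le i<k),\qquad p_k=p_0-\sum_{i=1}^{k-1}u^i. \tag{9}
$$
All entries of these vectors are positive.

**Lemma 4.** *Let $0<\nu\le\rho^{kn}/(100K)$. Suppose that $\theta\in\mathbb R^n$ is within $\ell_1$ distance $K(E(\theta)+\nu)$ of $\Lambda^n$, and that*
$$
J(\theta)\le n+\nu,\qquad p_i^{\rm T}(\theta-\mathbf 1)\ge-\nu\quad(1\le i\le k).
$$
*Then $\|\theta-\mathbf 1\|_1\le9K\nu$.*

*Proof.* Write $E=E(\theta)$, $m_i=(u^i)^{\rm T}(\theta-\mathbf 1)$ and $y=p_0^{\rm T}(\theta-\mathbf 1)+\nu$. The constraints say that $m_i\ge-y$ for $1\le i<k$ and that $\sum_{i=1}^{k-1}m_i\le y$. So $y\ge0$, and $|m_i|\le2y$ for $1\le i<k$. The bound on $J$ becomes
$$
y+E+\frac{m_k}{4K}\le2\nu. \tag{10}
$$
Let $\lambda$ be a nearest point of $\Lambda^n$ to $\theta$. Put $D=K(E+\nu)$ and $m_i'=(u^i)^{\rm T}(\lambda-\mathbf 1)$, so that $|m_i'-m_i|\le D$.

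Suppose that $\lambda$ has a zero entry, and let $j$ be the first such index. Define $P(w)=w(w-2)$ if $k=2$, and $P(w)=w(w-\frac12)(w-2)$ if $k=3$. We claim that
$$
\sum_{a=1}^n(\lambda_a-1)P(u_a/u_j)\ge\tfrac16. \tag{11}
$$
The terms with $a<j$ are nonnegative, because $\lambda_a\ge1$ and $u_a/u_j\ge4$. The remaining terms are bounded as follows.

- If $k=2$, the term $a=j$ equals $1$. For $a>j$ we have $-2\rho\le P(u_a/u_j)\le0$ and $\lambda_a-1\le|\theta_a|$. Since $\|\theta\|_1\le J(\theta)\le2n$, these terms sum to at least $-4\rho n=-1/2$.
- If $k=3$, the term $a=j$ equals $1/2$. For $a>j$ we have $0\le P(u_a/u_j)\le4^{j-a}$ and $\lambda_a-1\ge-1$. These terms sum to at least $-1/3$.

This proves (11). After multiplication by $u_j^k$, its left side is $m_2'-2u_jm_1'$ or $m_3'-\frac52u_jm_2'+u_j^2m_1'$. Since $\rho^n\le u_j\le1/4$, we obtain
$$
m_k'\ge\frac{\rho^{kn}}6-\max_{1\le i<k}|m_i'|,\qquad\text{and so}\qquad m_k\ge\frac{\rho^{kn}}6-2y-2D .
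$$
Substitution in (10) gives $\rho^{kn}/(24K)\le5\nu/2$, contrary to the choice of $\nu$.

Thus every $\lambda_a\ge1$, and so $m_k\ge-D$. Now (10) gives $E\le3\nu$, and hence $D\le4K\nu$. The negative entries of $\theta-\mathbf 1$ have total magnitude at most $D$, and $\mathbf 1^{\rm T}(\theta-\mathbf 1)\le\nu$. Therefore $\|\theta-\mathbf 1\|_1\le\nu+2D\le9K\nu$. ∎

We impose the linear constraints of Lemma 4 through the logistic loss. Given $p_1,\dots,p_N\in\mathbb R^d$ with $p_i^{\rm T}\mathbf 1>0$, and a large number $M$, take
$$
x^{(i)}=\frac{M\,p_i}{p_i^{\rm T}\mathbf 1},\qquad y^{(i)}=1,\qquad\beta=Me^{-M}. \tag{12}
$$
A global minimizer exists because $J(\theta)\ge\|\theta\|_1$. Since $\ell(M)\le e^{-M}$,
$$
\min f\le f(\mathbf 1)\le\beta(d+N/M). \tag{13}
$$
If $f(\theta)\le2\beta d$, then $\ell(\theta^{\rm T}x^{(i)})\le2dMe^{-M}$ for each $i$. The function $\ell$ is decreasing, and $\ell(z)\ge e^{-z}/2$ for $z\ge0$. For large $M$ this forces $\theta^{\rm T}x^{(i)}\ge M-\log(4dM)$. Hence there are positive numbers $\nu_M\to0$ such that
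$$
f(\theta)\le2\beta d\quad\Longrightarrow\quad p_i^{\rm T}(\theta-\mathbf 1)\ge-\nu_M\ \text{ for all }i. \tag{14}
$$

*Proof of Theorem 4.* Take $k=2$, $n=d$ and $\delta=\min\{\epsilon/9,\ \rho^{2d}/100\}$. The function $F(t)-t$ is continuous, positive on $(0,1)$, and at least $2|t|$ for $t<0$. So there is $K\ge2$ with
$$
\operatorname{dist}(t,\Lambda)\le\delta/d+K(F(t)-t)\qquad\text{for all }t.
$$
With $\nu=\delta/K$, the distance hypothesis of Lemma 4 then holds for every $\theta$.

Use the data (12) for the vectors $p_1,p_2$ in (9). For large $M$, (13) and (14) show that every global minimizer satisfies the other hypotheses. It is therefore within $9K\nu\le\epsilon$ of $\mathbf 1$. ∎

*Proof of Theorem 5.* For the function (8) we have $\operatorname{dist}(t,\Lambda)\le2(F(t)-t)$. So the distance hypothesis of Lemma 4 holds with $K=2$ for every $\nu$. Take $k=3$ and
$$
n=\Big\lfloor\log_{128}\frac1{600\epsilon}\Big\rfloor\ge1,\qquad q=\lfloor N/3\rfloor,\qquad d=qn,\qquad\nu_0=\frac{64^{-n}}{200}.
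$$
Split the coordinates into $q$ blocks of length $n$. For each block take the vectors $p_1,p_2,p_3$ of (9), extended by zeros. Repeat one of them if necessary to obtain $N$ vectors, and use the data (12).

Choose $M$ so large that $\nu_M\le\nu_0$, $18\nu_M\le\epsilon n$, and $(1+\epsilon)(d+N/M)\le(1+2\epsilon)d$. Suppose that $f(\theta)\le(1+\epsilon)\min f$. Then $J(\theta)\le(1+2\epsilon)qn$ by (13), and (14) applies.

On every block, $J\ge n-18\nu_M$. Indeed, if $J\le n$ on a block, then Lemma 4 with $\nu=\nu_M$ puts that block within $18\nu_M$ of $\mathbf 1$, and $J$ dominates the $\ell_1$ norm. On a block with a zero entry, $J>n+\nu_0$, by Lemma 4 with $\nu=\nu_0$ and the inequality $18\nu_0<1$.

If $z$ blocks have a zero entry, summing these bounds gives $z\nu_0\le3\epsilon qn$. Since $n\le2^{n-1}$,
$$
z\le600\,n\,64^n\epsilon\,q\le300\cdot128^n\epsilon\,q\le q/2 .
$$
Therefore $\|\theta\|_0\ge qn/2\ge Nn/10$, and $n$ is at least a constant multiple of $\log(1/\epsilon)$. ∎

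### B. Piecewise quadratic functions

Let $s_F(N)$ be the least $s\le\infty$ such that every instance of problem (1) with $N$ samples that has a global minimizer has one with $\|\theta\|_0\le s$.

**Theorem 6.** *Let $F$ satisfy Definition 1, be concave on some interval $[0,a]$ with $a>0$, and equal $ct+b$ for all large $t$. Exactly one of the following holds.*

1. *$F$ is concave, and $s_F(N)\le N$.*
2. *$F$ is not concave, $b>0$, and $1<\liminf_{N\to\infty}s_F(N)/N\le\sup_Ns_F(N)/N<\infty$.*
3. *$F$ is not concave, $b=0$, and $s_F(N)=\infty$ for all $N\ge2$.*

*Remark 7.* The hypotheses hold for every member of Definition 1 with finitely many quadratic pieces. The first piece is concave because $F(t)/t$ is nonincreasing. The last piece is affine because $0\le F(t)\le\mu t$.

*Proof.* We have $b\ge0$ because $F(t)/t$ is nonincreasing. Adding a zero sample does not change the minimizers, so $s_F$ is nondecreasing. Case 1, the lower bound in case 2, and case 3 now follow from Theorems 1, 2 and 4, respectively.

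It remains to prove the upper bound when $b>0$. The function $R(t)=F(t)-ct$ is positive for $t>0$, since $R(t)/t$ is nonincreasing and eventually positive. Being continuous and eventually constant, $R$ has a finite supremum $R_1$ on $[0,\infty)$ and a positive infimum $R_0$ on $[a,\infty)$.

Choose a global minimizer $\theta$ with the fewest entries of magnitude in $(0,a)$. There are at most $N$ such entries. Otherwise we could move along a vector of $\ker X^{\rm T}$ supported on them until one reaches $0$ or $\pm a$, and by concavity $J$ would stay constant.

Let $\theta'$ minimize the $\ell_1$ norm subject to $X^{\rm T}\theta'=X^{\rm T}\theta$, with $\|\theta'\|_0\le N$. Then
$$
c\|\theta\|_1+\sum_jR(|\theta_j|)=J(\theta)\le J(\theta')\le c\|\theta\|_1+NR_1 .
$$
So at most $NR_1/R_0$ entries of $\theta$ have magnitude at least $a$. Hence $s_F(N)\le(1+R_1/R_0)N$. ∎

## VI. Conclusion and future work

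The $N$-sparse guarantee of the $\ell_1$ norm holds exactly for the penalties that are superharmonic of some order in $(0,2]$. Among weakly convex sparsity inducing functions, these are the concave ones. For the class as a whole, no support bound holds for exact solutions once $N\ge2$. For $N\ge3$ and small relative error $\epsilon$, the worst-case support size is $\Theta(N\log(1/\epsilon))$.

Three questions remain open. We have not determined the sharp dependence on $\epsilon$ for $N=2$, or the growth constant in case 2 of Theorem 6. The proof of Lemma 3 is also not algorithmic, and an efficient version would give a way to prune the output of the proximal gradient method.

## References

[1] X. Shen and Y. Gu, "Nonconvex sparse logistic regression with weakly convex regularization," arXiv:1708.02059, 2017.

[2] R. J. Tibshirani, "The lasso problem and uniqueness," *Electronic Journal of Statistics*, vol. 7, 2013.

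[3] B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Transactions on Signal Processing*, vol. 47, 1999.

[4] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Mathematical Programming*, vol. 129, 2011.

[5] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 2016.

[6] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *The Annals of Statistics*, vol. 38, 2010.

[7] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Applied and Computational Harmonic Analysis*, vol. 22, 2007.

[8] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Transactions on Signal Processing*, vol. 62, 2014.

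[9] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *Journal of Machine Learning Research*, vol. 16, 2015.

[10] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Operations Research Letters*, vol. 34, 2006.

[11] I. Aliev, J. De Loera, F. Eisenbrand, T. Oertel, and R. Weismantel, "The support of integer optimal solutions," *SIAM Journal on Optimization*, vol. 28, 2018.

[12] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, vol. 1, 1981.

[13] J. Spencer, "Six standard deviations suffice," *Transactions of the American Mathematical Society*, vol. 289, 1985.

[14] E. Hazan and Z. Karnin, "Volumetric spanners: An efficient exploration basis for learning," *Journal of Machine Learning Research*, vol. 17, 2016.

[15] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," in *Advances in Neural Information Processing Systems*, 2023. arXiv:2310.00175.

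[16] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, vol. 73, 1928.

[17] H. G. Diamond and M. Essén, "Functions with non-negative convolutions," *Journal of Mathematical Analysis and Applications*, vol. 63, 1978.

[18] D. Gale, "Neighborly and cyclic polytopes," in *Proceedings of Symposia in Pure Mathematics*, vol. 7, 1963.

[19] L. Caffarelli and L. Silvestre, "Regularity theory for fully nonlinear integro-differential equations," *Communications on Pure and Applied Mathematics*, vol. 62, 2009.
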